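# Stability under every policy and the tightness conjecture in average cost control

Claude

*Autonomous unpublished manuscript*

Federgruen, Hordijk and Tijms conjectured in 1979 that the stationary distributions of a denumerable decision process are tight whenever the mean return times to a finite set are bounded over the stationary policies. A degenerate example in the manner of Fisher and Ross violates this, but an affirmative answer has been stated for nondegenerate diffusions. We show that in every dimension $d\ge2$ tightness can fail, and an optimal stationary control need not exist, for Brownian motion with a smooth bounded controlled drift and for controlled nearest neighbour walks arbitrarily close to the simple random walk. For Brownian motion with convex drift sets we find the exact threshold: stability under every stationary control implies tightness if the drift is $O(1/|x|)$, and no unbounded increasing factor can be allowed in this bound.

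We then prove that the conjecture is generically true. Consider the unichain semi-Markov models with unbounded costs that satisfy the recurrence and continuity conditions of Federgruen, Hordijk and Tijms. Tightness holds and a strongly optimal stationary policy exists on an open dense set of these models, distance being the largest relative error in a transition probability.

*Keywords:* semi-Markov decision processes, controlled diffusions, average costs, tightness, Liapunov function, optimal stationary policy.

## 1. Introduction

A semi-Markov decision model has a denumerable state space $I$, action sets $A(i)$, one-step costs $c(i,a)$, mean holding times $\tau(i,a)$ and transition probabilities $p_{ij}(a)$. We work in the setting of Federgruen, Hordijk and Tijms [8].

**Assumption 1.** Each $A(i)$ is a compact metric space, the functions $c$, $\tau$ and $p_{ij}$ are continuous in $a$, and $\tau\ge\varepsilon$ for some $\varepsilon>0$.

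The stationary policies form the compact metric space $F=\prod_iA(i)$, and $P(f)$ is the transition matrix of $f\in F$. Let $X_n$ and $a_n$ be the $n$th state and action. For any policy consider the ratio of expected cost to expected time over the first $n$ steps. A policy is *strongly optimal* if, for each initial state, the upper limit of its ratio is at most the lower limit of the ratio of every policy, randomized and history dependent ones included.

Put $w=|c|+\tau$. For $K\subset I$ let $N(K)=\inf\{n\ge1:X_n\in K\}$ and
$$V_K(i,f)=E_{i,f}\sum_{n<N(K)}w(X_n,a_n),\qquad z_K(i)=\sup_{f\in F}V_K(i,f).$$

**Assumption 2.** (a) For some finite $K$ the function $z_K$ is finite. (b) No $P(f)$ has two disjoint closed sets.

**Assumption 3.** For each $i$ the sum $\sum_jp_{ij}(a)z_K(j)$ is continuous in $a$.

**Assumption 4.** $E_{i,f}[z_K(X_n);\,N(K)>n]\to0$ for all $i$ and $f$.

These are equivalent to the assumptions with the same numbers in [8], where time and cost are maximized separately. Assumption 3 does not depend on the choice of $K$. Indeed, if $K$ and $K'$ both satisfy 2(a), then $z_K$ and $z_{K'}$ differ from $z_{K\cup K'}$ by bounded functions.

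Theorems 4 and 5 of [8] derive from Assumptions 1–4 the following conclusion.

**(O)** *There are a constant $g$ and a function $v=O(z_K)$ with*
$$v(i)=\min_{a\in A(i)}\Big\{c(i,a)-g\tau(i,a)+\sum_jp_{ij}(a)v(j)\Big\},\qquad i\in I,\tag{1}$$
*and every stationary policy attaining the minima is strongly optimal.*

Assumption 2(a) is Foster's criterion. By [8, Theorem 3], $y=z_K$ satisfies
$$w(i,a)+\sum_{j\notin K}p_{ij}(a)y(j)\le y(i)\qquad\text{for all }i,a,\tag{2}$$
and every nonnegative solution of (2) dominates $z_K$. Assumption 4 is an asymptotic condition, and one would like to do without it.

Under Assumptions 1 and 2 each $P(f)$ has a unique stationary distribution $\pi_f$. It is conjectured in [8, after (9)] that the bounds $\sup_fE_{i,f}N(K)<\infty$ make the family $\{\pi_f\}$ tight. For irreducible models with bounded costs, tightness is one of several equivalent stability conditions that yield an optimal stationary policy, cf. [6, 13]. The survey [2] raised the question again, assuming only that every stationary policy is positive recurrent. For irreducible models with finite action sets that hypothesis already gives uniform bounds on the mean return times [10].

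Without some nondegeneracy the answer is negative, as a simplified form of the example of Fisher and Ross [11] shows. In state $n\ge0$ one may move to $n+1$ or to $0$ with probability $\frac12$ each. If $n\ge1$ one may instead move to a state $n'$, which is left for $0$ with probability $2^{-n}$ per step. A cycle from $0$ has mean length at most 3, and the policy that stops at $n$ gives mass at least $\frac13$ to $n'$.

This example uses nearly absorbing states and actions that block all further progress. Neither is possible for a nondegenerate diffusion, and for such diffusions an affirmative answer is stated by Arapostathis and Borkar [1].

In Section 2 we show that this answer is incorrect in every dimension $d\ge2$. We determine exactly which Liapunov functions with star-shaped level sets force tightness (Theorem 1). We then construct counterexamples for Brownian motion with controlled drift (Theorem 2) and for walks on $\mathbb Z^d$ (Theorem 3). We know of no earlier nondegenerate counterexample.

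In Section 3 we prove more than tightness in two cases: Brownian motion with drift $O(1/|x|)$ and convex drift sets, and nondegenerate one-dimensional models with bounded jumps. If every stationary policy is stable, one stationary distribution dominates all the others up to a constant (Theorems 4 and 5).

In Section 4 we return to the general semi-Markov model. Under Assumptions 1–3, tightness and (O) hold as soon as Assumption 2(a) survives small relative errors in the transition probabilities (Theorem 6). This is the case on an open dense set of models (Theorem 7). For irreducible models with finite action sets it suffices to check one policy at a time (Theorem 8).

Existence theorems after [8] have used a geometric weight function common to all policies [7], uniform convergence of the stationary series [18], or costs bounded below together with bounds on relative discounted values [9, 17]. One-step certificates for the decay in Assumption 4 were recently given for a single uncontrolled chain [4]. In Theorems 5 and 8 the stability hypothesis has no uniformity in the policy and involves no geometric rate, and the costs may be unbounded in both directions.

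## 2. Failure of tightness in nondegenerate models

We consider the diffusion in $\mathbb R^d$
$$dX_t=b(X_t,a_t)\,dt+\sqrt2\,dW_t,\tag{3}$$
where $a_t$ is a nonanticipative process in a compact metric space $A$, the drift $b$ is bounded and continuous, and the sets $b(x,A)$ are convex. Convexity is automatic when relaxed controls are allowed. A *stationary control* is a measurable map $v:\mathbb R^d\to A$. It is *stable* if the diffusion with drift $b_v(x)=b(x,v(x))$ is positive recurrent.

We use the following standard facts [3, 5]. A positive recurrent diffusion with locally bounded drift $b$ has a unique invariant probability, and long-run averages of bounded functions are integrals against it. Its density is positive, continuous, in $W^{1,2}_{\rm loc}$, and solves
$$\operatorname{div}(\nabla\rho-b\rho)=0\tag{4}$$
weakly. Conversely, if $b$ is smooth and the diffusion does not explode, a positive integrable solution of (4) is an invariant density.

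For the rest of this section $d\ge2$ and $B$ is the closed unit ball. A *gauge* is a smooth function $u$ with $u=|x|^2$ on $B$, $x\cdot\nabla u>0$ for $x\ne0$, and $u\to\infty$. Fix a smooth $\gamma:[0,\infty)\to[-1,2d]$ equal to $2d$ near $0$ and to $-1$ on $[1,\infty)$. The counterpart of (2) is
$$\Delta u+b\cdot\nabla u\le\gamma(u).\tag{5}$$
By Itô's formula, (5) excludes explosion and bounds the mean time to reach $B$ from $x$ by $u(x)$.

We use the coordinates $\ell=u(x)$, $\omega=x/|x|$ on $\mathbb R^d\setminus\{0\}$. Write $dx=D(\ell,\omega)\,d\ell\,d\omega$ and $\langle\varphi\rangle(\ell)=\int\varphi D\,d\omega$. A vector field $Y$ has components $Y^\ell=Y\cdot\nabla u$ and $Y^\omega$, and
$$D\operatorname{div}Y=\partial_\ell(DY^\ell)+\operatorname{div}_\omega(DY^\omega),\qquad\text{so}\qquad\langle\operatorname{div}Y\rangle=\langle Y\cdot\nabla u\rangle'.\tag{6}$$

The first lemma says that equality in (5) places no restriction on how the invariant measure is distributed within the level sets of $u$.

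**Lemma 1.** *Let $u$ be a gauge and $n$ a smooth positive function equal to 1 on $B$. Put*
$$\kappa=\frac{\langle n\rangle}{\langle n|\nabla u|^2\rangle},\qquad J(\ell)=\exp\int_1^\ell\gamma\kappa,\qquad m=\frac{n\,J(u)}{\langle n|\nabla u|^2\rangle(u)}.$$
*There is a smooth divergence free field $Z$ such that $b=(\nabla m+Z)/m$ satisfies (5) with equality and has $m$ as an integrable invariant density. Moreover*
$$\int_{u\le\ell}\gamma(u)\,m\,dx=J(\ell).\tag{7}$$
*On an open interval of levels, the pair $(m,Z)$ is determined up to a constant factor by $u$ and $n$ on those levels. If $u$ and $n$ are radial there, then $Z=0$ and $b=(\gamma(u)-\Delta u)\nabla u/|\nabla u|^2$.*

**Proof.** Near $\ell=0$ we have $\kappa=1/(4\ell)$. So $J$ is a multiple of $\ell^{d/2}$ there, and $m$ is constant near the origin. By definition $\langle m|\nabla u|^2\rangle=J$ and $\gamma\langle m\rangle=\gamma\kappa J=J'$. This gives (7) and shows that $m$ has mass at most 1 outside $B$.

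Let $q=\gamma(u)m-\operatorname{div}(m\nabla u)$. By (6), $\langle q\rangle=0$. Hence for each $\ell$ the equation $\Delta_\omega\Phi=Dq$ on the unit sphere has a unique solution of mean zero, and this solution is smooth in $(\ell,\omega)$. Define
$$Z^\ell=q,\qquad Z^\omega=-D^{-1}\nabla_\omega\partial_\ell\Phi.$$
By (6), $\operatorname{div}Z=0$, so $m$ solves (4). Also
$$m(\Delta u+b\cdot\nabla u)=\operatorname{div}(m\nabla u)+q=\gamma(u)m.$$

Apart from the normalization of $J$, the construction is local in $\ell$. Where $u$ and $n$ are radial, $q$ is radial with $\langle q\rangle=0$, so $q=0$ and $Z=0$. Then $b$ is radial and is determined by equality in (5). In particular $Z$ is smooth at the origin. ∎

Call $\int\kappa\,d\ell$ the *loss* of an interval of levels. The mass $m_0$ of $m$ on $B$ does not depend on $u$ or $n$. If $[1,\ell_1]$ has loss at most $\beta$ and $[\ell_1,\ell_2]$ has loss at least 1, then by (7) the invariant probability $\mu$ satisfies
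$$\mu(\ell_1<u<\ell_2)\ge\frac{J(\ell_1)-J(\ell_2)}{m_0+1}\ge\frac{e^{-\beta}(1-e^{-1})}{m_0+1}.\tag{8}$$

Let $G_-(\ell)$ and $G_+(\ell)$ be the minimum and maximum of $|\nabla u|^2$ on $\{u=\ell\}$. Since $1/\kappa$ is a weighted mean of $|\nabla u|^2$, we have $1/G_+\le\kappa\le1/G_-$. Now take $n=\exp(t\zeta(u)|\nabla u|^2)$, with $\zeta$ smooth and zero on $[0,1]$. As $t\to\infty$,
$$\kappa(\ell)\to1/G_+(\ell)\ \text{ if }\zeta(\ell)>0,\qquad\kappa(\ell)\to1/G_-(\ell)\ \text{ if }\zeta(\ell)<0.\tag{9}$$
The losses of compact intervals converge accordingly, by bounded convergence.

**Theorem 1.** *Let $u$ be a gauge. The invariant probabilities of all smooth drifts satisfying (5) form a tight family if and only if*
$$\int_1^\infty\frac{d\ell}{G_+(\ell)}=\infty\qquad\text{or}\qquad\int_1^\infty\frac{d\ell}{G_-(\ell)}<\infty.$$

**Proof.** Sufficiency follows by the level set method of Huang, Ji, Liu and Yi [14], who obtained estimates of the first type below. Let $\rho$ be the invariant probability density, $L=\Delta+b\cdot\nabla$ and $J=\langle\rho|\nabla u|^2\rangle$. Testing (4) with functions of $u$ gives $J'=\langle\rho Lu\rangle\le\gamma\langle\rho\rangle$. Since $J(0+)=0$, we get $J(1)\le2d$. For $\ell\ge1$ we have $J'\le-\langle\rho\rangle$ and $J/G_+\le\langle\rho\rangle\le J/G_-$. Therefore
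$$\mu(u>\ell)\le J(\ell)\le2d\exp\Big(-\int_1^\ell\frac1{G_+}\Big)\qquad\text{and}\qquad\mu(u>\ell)\le2d\int_\ell^\infty\frac1{G_-}.$$

Suppose now that both conditions fail, and put $\beta=1+\int_1^\infty1/G_+$. Given $\ell_1>1$, choose $\ell_2$ with $\int_{\ell_1}^{\ell_2}1/G_-\ge2$. Take $\zeta$ positive on $(1,\ell_1)$ and negative on $(\ell_1,\ell_2)$. By (9), inequality (8) holds for large $t$. Its right side does not depend on $\ell_1$, so the family is not tight. ∎

The drifts in this proof may be very large. We next use scaling to make them small and to fit them into a single model.

**Theorem 2.** *Let $d\ge2$ and let $\psi\ge1$ be nondecreasing and unbounded. There are smooth, bounded, Lipschitz fields $b_0,b_1$ with*
$$|b_0(x)|+|b_1(x)|\le C\,\frac{\psi(|x|)}{1+|x|}$$
*such that the model (3) with $A=[0,1]$ and $b(x,a)=(1-a)b_0(x)+ab_1(x)$ has the following properties.*

*(a) For some gauge $u$, the mean time to reach $B$ from $x$ is at most $u(x)$ under every control. In particular every stationary control is stable.*

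*(b) The invariant probabilities of the stationary controls are not tight.*

*(c) For some bounded smooth running cost, affine in $a$, no stationary control minimizes the average cost, even among stationary controls.*

**Proof.** *Step 1: cells.* For $k\ge1$ let $\Lambda_k=2^k$. Choose a smooth $U_k$ with $U_k'>0$, $U_k(r)=\Lambda_kr^2$ for $r\notin(2,5)$, and $U_k'=\frac12$ on $[3,4]$. On the annulus $1\le r=|x|\le6$ put
$$u_k(x)=\frac{1-\omega_1}2\,\Lambda_kr^2+\frac{1+\omega_1}2\,U_k(r).$$
Then $\partial_ru_k>0$. On the ray $\omega_1=-1$ we have $|\nabla u_k|=2\Lambda_kr$, and on the ray $\omega_1=1$ we have $|\nabla u_k|=U_k'(r)$. Integrating over the levels $4\Lambda_k<\ell<25\Lambda_k$,
$$\int\frac{d\ell}{G_+}\le\int_2^5\frac{dr}{2\Lambda_kr}<2^{-k},\qquad\int\frac{d\ell}{G_-}\ge\int_3^4\frac{dr}{U_k'}=2.$$
By (9) there are smooth positive functions $n_{k,0}$ and $n_{k,1}$, equal to 1 outside $2<r<5$, for which these levels have loss at most $2^{-k}$ and at least 1, respectively.

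For each of the two functions, the formulas of Lemma 1 with $\gamma=-1$ give $m$, $Z$ and $b$ on the annulus. Let $M_k\ge1$ bound, in both cases,
$$|\nabla^ju_k|\ \ (j\le3),\qquad|\nabla^jm|/m\ \ (j\le2),\qquad|\nabla^jZ|/m\ \text{ and }\ |\nabla^jb|\ \ (j\le1).$$

Replace $u_k$ and $n_{k,i}$ by $R^2u_k(x/R)$ and $n_{k,i}(x/R)$. The loss does not change, because $d\ell$ and $|\nabla u|^2$ are both multiplied by $R^2$. Up to a common factor $m$ and $Z$ become $m(x/R)$ and $R^{-1}Z(x/R)$, and $b$ becomes $R^{-1}b(x/R)$.

*Step 2: assembly.* Choose increasing radii $r_k$ with
$$\psi(r_k)\ge M_k,\qquad r_k\ge M_k^2.\tag{10}$$
Put $I_k=[\log r_k-1,\log r_k+3]$ and
$$\sigma_0(s)=\min\Big\{\tfrac12(s-2)^+,\ \min_k\big(\log\Lambda_k+\tfrac12\operatorname{dist}(s,I_k)\big)\Big\}.$$
We let the $r_k$ grow so fast that the $I_k$ are disjoint and $\sigma_0=\log\Lambda_k$ on $I_k$. Let $\sigma$ be the convolution of $\sigma_0$ with a smooth probability density on $[-1,1]$. Then $\sigma\ge0$, $\sigma=0$ for $s\le1$, $|\sigma'|\le\frac12$, and all derivatives of $\sigma$ are bounded. Since $\sum1/\Lambda_k<\infty$, also $\int_0^\infty e^{-\sigma}<\infty$.

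The $k$th *cell* is $r_k\le|x|\le6r_k$, and its *core* is $2r_k<|x|<5r_k$. Define
$$u(x)=r_k^2u_k(x/r_k)\ \text{ in the }k\text{th cell},\qquad u(x)=r^2e^{\sigma(\log r)}\ \text{ outside the cores}.$$
The two formulas agree where both apply, and $u$ is a gauge.

For $S\subset\mathbb N$ let $n_S$ equal $n_{k,1}(x/r_k)$ in the cells $k\in S$, $n_{k,0}(x/r_k)$ in the other cells, and 1 elsewhere. Lemma 1 gives $m_S$, $Z_S$ and $b_S$. Put $b_0=b_\emptyset$ and $b_1=b_{\mathbb N}$. By locality, $b_S$ is the drift of the stationary control that equals 1 in the cells $k\in S$ and 0 elsewhere.

Outside the cores and $B$ we have $Z_S=0$, $\partial_ru\ge\frac32re^\sigma$ and $e^\sigma\le r^{1/2}$. The radial formula of Lemma 1 then gives
$$|\nabla^ju|\le Cr^{5/2-j}\ \ (j\le3),\qquad|\nabla^jb_S|\le Cr^{-1-j}\ \ (j\le1),\qquad|\nabla^jm_S|\le Cr^{-j}m_S\ \ (j\le2).\tag{11}$$
In the $k$th cell, $|b_S|\le M_k/r_k$ and $|\nabla b_S|\le M_k/r_k^2$. With (10) this proves the bounds claimed for $b_0$ and $b_1$.

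*Step 3: the three properties.* Both fields satisfy (5) with equality, and hence so does $b(\cdot,a)$ for every $a$. This gives (a).

The levels $\ell\ge1$ outside the cores have total loss $\int dr/\partial_ru\le\frac23\int_0^\infty e^{-\sigma}$. Hence for $S=\emptyset$ the loss $\beta$ of $[1,\infty)$ is finite. For $S=\{k\}$, inequality (8) bounds the mass of the $k$th core from below, independently of $k$. This gives (b).

For (c) take
$$c(x,a)=\gamma(u(x))+\frac a{1+|x|^2}.$$
By Itô's formula, $E_x\int_0^T\gamma(u(X_t))\,dt\ge-u(x)$ under every control. So the first term always has a nonnegative long-run average. For $S=\{k,k+1,\dots\}$ the total loss is infinite. By (7) the first term then has average zero, and the average cost is at most $r_k^{-2}$. The infimum is therefore 0.

A stationary control attaining it must vanish almost everywhere, since its invariant density is positive. Its invariant density is then proportional to $m_\emptyset$. But (7) gives $\int\gamma(u)m_\emptyset=e^{-\beta}>0$, a contradiction. ∎

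In this example $V=-u$ solves the optimality equation $\min_a\{\Delta V+b\cdot\nabla V+c\}=0$, with the correct minimal cost 0. The unique minimizing action is $a=0$, and it is not optimal.

**Theorem 3.** *Let $d\ge2$ and $\eta>0$. There is a model on $\mathbb Z^d$ with $\tau\equiv1$, two actions in each state, and only nearest neighbour transitions, each of probability within $\eta$ of $1/(2d)$, with the following properties. Assumptions 1–3 hold for every bounded cost. The family $\{\pi_f\}$ is not tight. For some bounded cost no stationary policy is optimal, even within $F$.*

**Proof.** We discretize the model of Theorem 2 on $h\mathbb Z^d$, for small $h$. Fix $S$ and write $(m,Z)=(m_S,Z_S)$. For a lattice point $x$ and $e\in\{\pm e_1,\dots,\pm e_d\}$, consider the cube of side $h$ centred at $x$. Let $\bar Z(x,e)$ be the mean of $Z\cdot e$ over its face with outer normal $e$. Put
$$Q(x,e)=m(x+\tfrac h2e)+\tfrac h2\bar Z(x,e),\qquad m^h(x)=\sum_em(x+\tfrac h2e).$$
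The divergence theorem gives $\sum_e\bar Z(x,e)=0$, and clearly $\bar Z(x+he,-e)=-\bar Z(x,e)$. Hence
$$\sum_eQ(x,e)=m^h(x)=\sum_eQ(x+he,-e).$$

Since $\nabla m/m$ and $Z/m$ are bounded, $Q(x,e)=m(x)(1+O(h))$ uniformly in $x$ and $S$. So the numbers $Q(x,e)/m^h(x)=1/(2d)+O(h)$ are transition probabilities with invariant measure $m^h$. On each cube $(m_S,Z_S)$ is proportional to $(m_\emptyset,Z_\emptyset)$ or to $(m_{\mathbb N},Z_{\mathbb N})$. We take the two corresponding rows as the actions at $x$. Every $S$ then gives a stationary policy.

By Taylor's formula,
$$\sum_eQ(x,e)\big(u(x+he)-u(x)\big)=h^2\big(m\Delta u+(\nabla m+Z)\cdot\nabla u\big)+\mathcal R=h^2m\gamma(u)+\mathcal R,$$
where, with suprema over a ball of radius $O(h)$ about $x$,
$$|\mathcal R|\le Ch^3\Big(m|\nabla^3u|+(|\nabla m|+|Z|)|\nabla^2u|+(|\nabla^2m|+|\nabla Z|)|\nabla u|\Big).$$
The bracket is at most $CmM_k^2/r_k\le Cm$ in the $k$th cell, and at most $Cm$ elsewhere by (11). For small $h$, the mean increment of $u$ is thus at most $-h^2/(4d)$ outside $B$, under either action. This gives (2) for bounded costs, with $K=B\cap h\mathbb Z^d$. Assumptions 1, 2(b) and 3 are evident.

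Up to a constant and a factor $1+O(h)$, $m^h(x)$ is the integral of $m$ over the cube at $x$. So the policies $S=\{k\}$ show that $\{\pi_f\}$ is not tight.

Finally, suppose that $\sum_i\pi_f(i)c(i)$ attained its infimum over $F$ for every bounded $c$. By James's theorem [15], a bounded closed convex set on which every continuous linear functional attains its infimum is weakly compact. The closed convex hull of $\{\pi_f\}$ in $\ell^1$ would then be weakly compact, hence norm compact by Schur's theorem, hence tight. ∎

## 3. A dominating stationary policy

In Theorem 2, a control that carries mass far out must put little mass in most cells on the way. We now show that a uniform Harnack inequality forces the opposite: a policy that nearly maximizes the density at a distant point nearly maximizes it at all nearer points. We need a comparison principle.

**Lemma 2.** *(a) Let $E$ be an open ball or the exterior of a closed ball. Let $\rho,\rho'$ be positive continuous $W^{1,2}_{\rm loc}$ solutions of (4) on $\mathbb R^d$, for bounded drifts that agree on $E$, and let $\rho$ be integrable over $E$. If $\rho\le t\rho'$ on $\partial E$, then $\rho\le t\rho'$ on $E$.*

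*(b) Let $\rho,\rho'$ be summable invariant measures of irreducible stochastic matrices whose columns agree on a proper subset $E$ of $I$. If $\rho\le t\rho'$ at all states outside $E$ that lead into $E$ in one step, then $\rho\le t\rho'$ on $E$.*

**Proof.** Put $\delta=\rho-t\rho'$ and $\xi=\delta^+1_E$.

(a) By increasing $t$ slightly we may assume that $\xi$ vanishes near $\partial E$. We repeat the proof of Kato's inequality. Test the equation for $\delta$ on $E$ with $\varphi T$, where $0\le\varphi\in C_c^\infty(\mathbb R^d)$ and $T=\min(\xi/\eta,1)$. This gives
$$\int T(\nabla\delta-b\delta)\cdot\nabla\varphi\le\int_{0<\xi<\eta}\varphi\,|b|\,|\nabla\delta|.$$
Letting $\eta\to0$ shows that $\nu=\Delta\xi-\operatorname{div}(b\xi)$ is a nonnegative measure on $\mathbb R^d$. For cutoffs $\varphi_R=\varphi(\cdot/R)$, with $\varphi=1$ near 0, we have $\nu(\varphi_R)=\int\xi(\Delta\varphi_R+b\cdot\nabla\varphi_R)\to0$, because $\xi$ is integrable. So $\nu=0$. Thus $\xi$ is a nonnegative solution of (4) that vanishes on an open set, and Harnack's inequality gives $\xi=0$.

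(b) The hypotheses give $\xi\le\xi P$. Both sides have the same finite sum, so $\xi=\xi P$. Since $\xi$ vanishes somewhere, irreducibility gives $\xi=0$. ∎

**Theorem 4.** *In the model (3), suppose that every stationary control is stable, and that either $d=1$ or $\sup_a|b(x,a)|=O(1/|x|)$. Then there are a stationary control $v^*$ and a constant $C$ such that the invariant probabilities satisfy $\mu_v\le C\mu_{v^*}$ for all stationary $v$. In particular they are tight.*

**Proof.** Let $\rho_v$ be the invariant density normalized by $\rho_v(0)=1$, and put $M=\sup_v\rho_v$. By Harnack's inequality [12, Theorem 8.20], $M$ is locally bounded and $\inf_v\int\rho_v>0$. So it suffices to find $v^*$ with $M\le C\rho_{v^*}$.

If $d=1$, then $\rho_v(x)=\exp\int_0^xb_v$, and we let $v^*(x)$ maximize $xb(x,a)$.

Let $d\ge2$. The Harnack constant on the ball of radius $|x|/8$ about $x$ does not depend on $x$, because the drift is $O(1/|x|)$. Spheres are connected. So there is a constant $H$ such that every positive solution of (4), for any $v$, satisfies
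$$\max_{|x|=r}\rho\le H\min_{|x|=r}\rho\qquad\text{for all }r>0.\tag{12}$$

Take $0<|x|\le|y|$ and stationary controls $v,v'$. Let $v''$ equal $v'$ in the ball of radius $|x|$ and $v$ outside it. Apply Lemma 2(a) and (12), first inside and then outside this ball. We obtain
$$\rho_{v''}(x)\ge H^{-2}\rho_{v'}(x),\qquad\frac{\rho_{v''}(y)}{\rho_{v''}(x)}\ge H^{-2}\frac{\rho_v(y)}{\rho_v(x)}.$$
Multiplying and taking the supremum over $v'$ gives
$$\frac{\rho_v(x)}{M(x)}\ge H^{-4}\,\frac{\rho_v(y)}{M(y)}.\tag{13}$$

Choose $|y_N|\to\infty$ and $v_N$ with $\rho_{v_N}(y_N)\ge M(y_N)/2$. By (13), $\rho_{v_N}\ge M/(2H^4)$ on $|x|\le|y_N|$. Along a subsequence the drifts $b_{v_N}$ converge weakly* in $L^\infty$. By convexity of $b(x,A)$ and measurable selection, the limit is $b_{v^*}$ for some stationary $v^*$.

By the interior Hölder and energy estimates [12, Chapter 8], we may also assume that $\rho_{v_N}$ converges locally uniformly and weakly in $W^{1,2}_{\rm loc}$. The limit $\rho$ solves (4) for $b_{v^*}$, with $\rho(0)=1$ and $\rho\ge M/(2H^4)$. Lemma 2(a) on balls and (12) give $\rho\le H^2\rho_{v^*}$. Hence $M\le2H^6\rho_{v^*}$. ∎

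Theorems 2 and 4 together give the exact threshold. Let $d\ge2$ and let $\psi\ge1$ be nondecreasing. Stability of all stationary controls implies tightness in every model (3) with drift $O(\psi(|x|)/|x|)$ if and only if $\psi$ is bounded.

For denumerable models the same argument works under the following condition. It is meant for one-dimensional queueing and inventory models with bounded jumps and finitely many phases, and it requires no spatial homogeneity.

**Assumption 5.** There are a map $\lambda$ from $I$ onto $\mathbb Z$ or onto $\{0,1,\dots\}$, with finite level sets, and a number $\alpha>0$, such that for all $f\in F$:

(a) $p_{ij}(f(i))=0$ if $|\lambda(i)-\lambda(j)|>1$;

(b) $\sup_{k\ge0}P^k(f)_{ij}\ge\alpha$ if $|\lambda(i)-\lambda(j)|\le1$.

**Theorem 5.** *Let Assumptions 1 and 5 hold, and let every $P(f)$ be positive recurrent.*

*(a) There are $f^*\in F$ and a constant $C$ with $\pi_f\le C\pi_{f^*}$ for all $f\in F$.*

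*(b) If $\bar w(i)=\max_aw(i,a)$ is $\pi_f$-summable for each $f$, then Assumptions 2–4 and (O) hold.*

**Proof.** (a) Every $P(f)$ is irreducible. Choose a state $s_n$ in each level $n$. By Assumption 5(b),
$$\alpha\le\pi_f(i)/\pi_f(s_n)\le1/\alpha\qquad\text{if }|\lambda(i)-n|\le1.\tag{14}$$

Let $f''$ equal $f'$ on the levels $\le n$ and $f$ on the levels $>n$. The columns of $P(f'')$ agree with those of $P(f')$ on the levels $\le n-1$, and with those of $P(f)$ on the levels $\ge n+2$. By Lemma 2(b) and (14), the ratio $\pi_{f''}(i)/\pi_{f''}(s_n)$ is within a factor $\alpha^{\pm2}$ of the same ratio for $f'$ when $\lambda(i)\le n$, and of that for $f$ when $\lambda(i)\ge n$.

Put $R_f(n)=\pi_f(s_n)/\pi_f(s_0)$ and $M(n)=\sup_fR_f(n)\le\alpha^{-|n|}$. As in (13),
$$R_f(n)/M(n)\ge\alpha^4R_f(N)/M(N),\qquad0\le n\le N.$$
Choose $f_N$ with $R_{f_N}(N)\ge M(N)/2$. Along a subsequence, $f_N\to f^+$ and $\pi_{f_N}/\pi_{f_N}(s_0)$ converges pointwise. Each column has a fixed finite support, so the limit is invariant for $P(f^+)$. By recurrence it is a multiple of $\pi_{f^+}$. Hence $R_{f^+}(n)\ge\alpha^4M(n)/2$ for all $n\ge0$.

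If there are no negative levels, take $f^*=f^+$. Otherwise construct $f^-$ for the negative levels in the same way, and join $f^-$ and $f^+$ at level 0. In both cases $R_{f^*}(n)\ge\alpha^6M(n)/2$ for all $n$. By (14),
$$\frac{\pi_f(i)}{\pi_f(s_0)}\le2\alpha^{-8}\,\frac{\pi_{f^*}(i)}{\pi_{f^*}(s_0)}\qquad\text{for all }i,f.\tag{15}$$

(b) Take $K=\{s_0\}$. Choose a $\pi_{f^*}$-summable $w'\ge\bar w$ with $w'/\bar w\to\infty$, and let $z'$ be the function $z_K$ for the cost $w'$. The cycle formula and (15) give $z'(s_0)<\infty$.

The probability that a cycle from $s_0$ visits $j$ is positive and lower semicontinuous in $f$. So it has a positive minimum $\eta_j$ on $F$, and $z'(j)\le z'(s_0)/\eta_j$. This proves Assumption 2. Assumption 3 holds because the sums in it are finite sums.

For any $\eta>0$ we have $\bar w\le\eta w'$ outside a finite set. The strong Markov property at the first visit to that set gives $z_K\le\eta z'+C_\eta$. By (2) for $z'$,
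$$E_{i,f}[z_K(X_n);\,N(K)>n]\le\eta z'(i)+C_\eta P_{i,f}(N(K)>n).$$
Letting $n\to\infty$ and then $\eta\to0$ gives Assumption 4. ∎

## 4. Robust recurrence and the average cost optimality equation

We now impose no geometric structure. Fix $I$, $A(i)$, $c$ and $\tau$, and consider transition laws satisfying Assumption 1. Their distance, possibly infinite, is
$$\operatorname{dist}(p,q)=\sup_{i,j,a}\big|\log\big(p_{ij}(a)/q_{ij}(a)\big)\big|,\qquad0/0=1.$$
Laws at finite distance have the same zeros, so Assumption 2(b) holds for both or for neither.

Let $\Theta_\delta=[1,1+\delta]^{I\times I}$, with the compact product topology. For $\theta\in\Theta_\delta$ define
$$p^\theta_{ij}(a)=\frac{\theta_{ij}p_{ij}(a)}{\sum_l\theta_{il}p_{il}(a)}.$$
Then $\operatorname{dist}(p,p^\theta)\le\delta$, and $p^\theta_{ij}(a)$ is jointly continuous in $(a,\theta)$ by Scheffé's theorem. Write $V_K(i,f,\theta)$ for $V_K(i,f)$ under $p^\theta$. As a sum of nonnegative continuous terms over finite paths, it is lower semicontinuous in $(f,\theta)$.

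We call $p$ *robust* if, for some $\delta>0$, every $p^\theta$ with $\theta\in\Theta_\delta$ satisfies Assumption 2(a). The set $K$ may depend on $\theta$.

The first lemma is essentially known, cf. [13]. The second is a version of O'Cinneide's entrywise perturbation bound [16].

**Lemma 3.** *Under Assumptions 1–4 the family $\{\pi_f\}$ is tight.*

**Proof.** Let $\varphi_n(i,f)$ be the expectation in Assumption 4. Then
$$\varphi_{n+1}(i,f)=\sum_{j\notin K}p_{ij}(f(i))\varphi_n(j,f)\le\varphi_n(i,f)\le z_K(i).$$
By Assumption 3 and generalized dominated convergence, each $\varphi_n(i,\cdot)$ is continuous. By Dini's theorem it tends to zero uniformly on $F$. For a finite set $S$, the cycle formula gives
$$\pi_f(I\setminus S)\le\max_{i\in K}\Big\{\sum_{k<n}P_{i,f}(X_k\notin S)+\varphi_n(i,f)/\varepsilon\Big\}.$$
For fixed $i$ and $k$ the laws of $X_k$ form a continuous image of $F$ in $\ell^1$, so they are tight. Choose first $n$ and then $S$. ∎

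**Lemma 4.** *Suppose that two laws are at distance at most $\eta$ and agree in all states outside a finite set $R$. Then their values of $V_K(i,f)$, finite or not, differ by at most a factor $e^{2\eta|R|}$.*

**Proof.** It suffices to change a single row $r$. If $r\in K$, that row is used at most once. Let $r\notin K$. The cost incurred before reaching $K\cup\{r\}$, and the probability of reaching $r$ first, do not depend on row $r$. So it suffices to take $i=r$. Now
$$V_K(r,f)=\frac{w(r,f(r))+\sum_jp_{rj}(f(r))\,x_j}{\sum_jp_{rj}(f(r))\,x'_j}.$$
Here $x_j$ is the expected cost from $j$ until $K\cup\{r\}$ is hit, and $x_j'$ is the probability that $r$ is not hit before $K$, time 0 being counted in both. Neither depends on row $r$. Numerator and denominator each change by at most a factor $e^\eta$. ∎

For a function $y$ and a set $K$, put $\hat y=y1_{I\setminus K}$ and
$$\bar y(i,a)=\sum_jp_{ij}(a)\hat y(j),\qquad s_y(i,a)=\sum_jp_{ij}(a)\,|\hat y(j)-\bar y(i,a)|.$$

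**Theorem 6.** *Under Assumption 1 the following are equivalent.*

*(a) The law $p$ is robust.*

*(b) There are a finite set $K$, a finite function $y\ge0$ and a number $\delta>0$ with*
$$w(i,a)+\bar y(i,a)+\delta\,s_y(i,a)\le y(i)\qquad\text{for all }i,a.\tag{16}$$

*(c) Every law sufficiently close to $p$ satisfies Assumption 2(a).*

*If $p$ is robust and satisfies Assumptions 1–3, then Assumption 4 holds with the set $K$ of (b). Consequently $\{\pi_f\}$ is tight and (O) holds.*

**Proof.** (a)⇒(b). For a finite $K$ and a state $i$, the function $\Psi_{K,i}(\theta)=\sup_fV_K(i,f,\theta)$ is lower semicontinuous on $\Theta_\delta$. Suppose that one of the closed sets $\{\Psi_{K,i}\le n\}$ has an interior point. It then contains all $\theta$ that agree with this point in certain finitely many rows, and Lemma 4 shows that $\Psi_{K,i}$ is bounded. Thus $\Psi_{K,i}$ is either bounded, or finite only on a meagre set.

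Suppose that for each finite $K$ some $\Psi_{K,i}$ were unbounded. By (a), $\Theta_\delta$ would be a countable union of meagre sets, contrary to Baire's theorem. So for some $K$ the function $y(i)=\sup_\theta\Psi_{K,i}(\theta)$ is finite.

Consider the model whose actions in state $i$ are the pairs consisting of $a\in A(i)$ and a row $(\theta_{ij})_j$. It satisfies Assumption 1, and $y$ is its function $z_K$. By (2),
$$w(i,a)+\sum_jp^\theta_{ij}(a)\hat y(j)\le y(i)\qquad\text{for all }i,a,\theta.$$
Given $(i,a)$, take $\theta_{ij}=1+\delta$ if $\hat y(j)>\bar y(i,a)$ and $\theta_{ij}=1$ otherwise. The sum is then at least $\bar y+\delta s_y/(2+2\delta)$. This proves (16), with $\delta/(2+2\delta)$ in place of $\delta$.

(b)⇒(c). If $\operatorname{dist}(p,q)\le\log(1+\delta)$, then
$$\sum_jq_{ij}\hat y(j)-\bar y=\sum_j(q_{ij}-p_{ij})(\hat y(j)-\bar y)\le\delta s_y.$$
So $y$ satisfies (2) for $q$. The implication (c)⇒(a) is immediate.

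For the last assertion fix $i$ and $f$, and put $Y_n=y(X_n)1\{N(K)>n\}$. On $\{N(K)>n\}$, inequality (16) gives
$$E\big[|Y_{n+1}-Y_n|\,\big|\,X_0,\dots,X_n\big]\le s_y+(y-\bar y)\le(1+\delta^{-1})\,E\big[Y_n-Y_{n+1}\,\big|\,X_0,\dots,X_n\big].$$
On the complement all increments vanish. Summing over $n$,
$$E\sum_n|Y_{n+1}-Y_n|\le(1+\delta^{-1})y(i).$$
Hence $\sup_nY_n$ is integrable. Since $N(K)<\infty$ almost surely, dominated convergence gives $EY_n\to0$. As $z_K\le y$, Assumption 4 follows. Lemma 3 and [8] complete the proof. ∎

**Theorem 7.** *Let $\mathcal L$ be the set of transition laws that satisfy Assumptions 1–3. The robust laws form an open dense subset of $\mathcal L$. Hence the laws in $\mathcal L$ for which tightness or (O) fails form a nowhere dense set.*

**Proof.** Openness follows from Theorem 6(c). For density let $p\in\mathcal L$ and $z=z_K$. By Assumption 3, $\bar z(i,a)$ is continuous in $a$. Let $\phi_j(i,a)$ be the number $(\bar z(i,a)-\hat z(j))/\varepsilon$ truncated to $[-1,1]$. For $0<\eta\le\frac14$ put
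$$q_{ij}(a)=p_{ij}(a)\Big(1+\eta\phi_j-\eta\sum_lp_{il}(a)\phi_l\Big).$$
This is a transition law, continuous in $a$, and $|q_{ij}-p_{ij}|\le2\eta p_{ij}$. So $\operatorname{dist}(p,q)\to0$ as $\eta\to0$.

Let $\bar z^q$ and $s_z^q$ be computed under $q$. Since $\phi_j\cdot(\bar z-\hat z(j))\ge|\bar z-\hat z(j)|-\varepsilon$,
$$\bar z^q=\bar z-\eta\sum_jp_{ij}\phi_j\cdot(\bar z-\hat z(j))\le\bar z-\eta s_z+\eta\varepsilon.$$
Also
$$s^q_z\le2\sum_jq_{ij}|\hat z(j)-\bar z|\le3s_z.$$
Using $2\eta\varepsilon\le w$ and (2), we find
$$w+2\bar z^q+\tfrac\eta3\cdot2s_z^q\le w+2\bar z+2\eta\varepsilon\le2(w+\bar z)\le2z.$$
So $q$ satisfies (16) with $y=2z$ and $\delta=\eta/3$, and is robust.

The function $z_K$ of $q$ is at most $2z$, and $q_{ij}\le\frac32p_{ij}$. Generalized dominated convergence gives Assumption 3 for $q$. Hence $q\in\mathcal L$. ∎

The example of [11] shows that positive recurrence of every stationary policy does not give an optimal stationary policy, and Theorem 3 shows that nondegeneracy does not help. Our last result says that robust positive recurrence of every stationary policy does suffice. No finite set, Liapunov function or uniform margin is assumed.

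**Theorem 8.** *Let Assumption 1 hold, let every $A(i)$ be finite, and let every $P(f)$ be irreducible. Suppose that each $f\in F$ has a number $\delta_f>0$ with the following property: for all $\theta\in\Theta_{\delta_f}$, the chain of $f$ under $p^\theta$ is positive recurrent and $w(\cdot,f(\cdot))$ has a finite stationary mean. Then $p$ is robust, Assumptions 2–4 hold, $\{\pi_f\}$ is tight, and (O) holds.*

**Proof.** Fix a state $0$ and put $\Gamma(f,\theta)=V_{\{0\}}(0,f,\theta)$. As in the proof of Theorem 5(b), compactness of $F\times\Theta_1$ gives numbers $\eta_j>0$ with
$$V_{\{0\}}(j,f,\theta)\le\Gamma(f,\theta)/\eta_j.\tag{17}$$

Let $F'$ be either $F$ or a set $\{f:f(j)=a\}$. By hypothesis, the compact space $F'\times\prod_n\Theta_{1/n}$ is covered by the closed sets $\{\Gamma(f,\theta^{(n)})\le M\}$, with $n,M\in\mathbb N$. By Baire's theorem one of them has an interior point. So there are $\delta>0$, a pair $(f^0,\theta^0)\in F'\times\Theta_\delta$ and a finite set $R\ni0$ such that $\Gamma$ is bounded on the pairs in $F\times\Theta_\delta$ that agree with $(f^0,\theta^0)$ in the states of $R$. This remains true if $R$ is enlarged.

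The quantity $V_R(l,f,\theta)$ is at most $V_{\{0\}}(l,f,\theta)$. It depends only on the rows outside $R$ and on row $l$, and row $l$ is used only once if $l\in R$. So (17) gives two bounds:

(i) if $l\notin R$, then $V_R(l,f,\theta)$ is bounded on $F\times\Theta_\delta$;

(ii) if $l\in R$, it is bounded on the pairs with $f(l)=f^0(l)$.

Apply this first with $F'=F$, and call the resulting set $K$. By (i), $V_K(l,f,\theta)$ is bounded for each $l\notin K$.

Next, for each of the finitely many pairs $j\in K$, $a\in A(j)$, apply it with $F'=\{f:f(j)=a\}$ and $R\supset K$. When $f(j)=a$,
$$V_K(j,f,\theta)\le V_R(j,f,\theta)+\sum_{l\in R\setminus K}V_K(l,f,\theta).$$
The first term is bounded by (ii), and the sum is bounded by the previous step. With the smallest of the finitely many numbers $\delta$ obtained, Assumption 2(a) holds for all $p^\theta$, $\theta\in\Theta_\delta$. Thus $p$ is robust. Assumptions 2(b) and 3 are immediate, and Theorem 6 applies. ∎

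**Remark.** Robustness does not require geometric ergodicity. If a solution $y$ of (2) satisfies $s_y\le Cw$, then $2y$ satisfies (16) with $\delta=1/(2C)$. This covers, for instance, any queue with a linear Liapunov function and increments of uniformly bounded first absolute moment.

Assumption 3 cannot be omitted from the last assertion of Theorem 6. Take $c=0$, $\tau=1$ and $A(0)=\{0,1,\frac12,\frac13,\dots\}$. Let action $1/n$ lead from $0$ to $n$ with probability $1/n$, let the process otherwise stay at $0$, and let each state $n\ge1$ lead to $n-1$. This law is robust, but $\{\pi_f\}$ is not tight.

The threshold $O(1/|x|)$ has been proved here only for the diffusions (3). We leave open whether it also holds for walks on $\mathbb Z^d$.
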